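# A SHORT PROOF OF THE CONSISTENCY OF EXTENDED BIC FOR SMALL-n-LARGE-P SPARSE GLM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extended Bayes information criterion (EBIC) is widely used when features far outnumber observations. Chen and Chen (2012) established its selection consistency for generalized linear models with canonical links. We give a short proof, which rounds the maximum likelihood estimate to a grid and applies Markov's inequality to the likelihood ratio at each grid point. The proof needs no moderate deviation lemma and no chi-square approximation, and it uses fewer conditions. A supplementary argument treats the edge of the stated consistency range, which the original proof does not reach.

*Key words and phrases:* Consistency, extended Bayes information criterion, feature selection, generalized linear model, likelihood ratio, small-n-large-P.

## 1. Introduction

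When a few causal features must be found among $P$ candidates from only $n$ observations, some irrelevant features fit well by chance. A selection criterion must therefore charge for the size of the search. The EBIC of Chen and Chen (2008) adds $2\gamma\log P$ per feature to the penalty of Schwarz (1978). The main theorem of Chen and Chen (2012), their Theorem 2, states that EBIC is selection consistent in a sparse generalized linear model (GLM) with canonical link when
$$\gamma>1-\frac{\log n}{2\log P}.\tag{1.1}$$

Their proof starts with a moderate deviation inequality, with an asymptotically sharp constant, for weighted sums of exponential family variables. It then localizes the likelihood twice, at two different radii. Finally it bounds the likelihood ratio statistic by a quadratic form in the score, whose tail must be deduced from the scalar inequality. These steps lose a factor $1-\epsilon$ in the exponent. The argument therefore requires (1.1) to hold with a margin:
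$$\gamma\ge 1-\frac{\log n}{2\log P}+\eta\quad\text{for some fixed }\eta>0.\tag{1.2}$$

Luo and Chen (2013) follow the same plan for non-canonical links. Foygel and Drton (2011) and Barber and Drton (2015) treat random features. These results also keep a margin; for instance, the last two require $\gamma>1$ when $P$ grows faster than every power of $n$. In the normal linear model, where chi-square tails are exact, Szulc (2014) obtains $\gamma=1$ for such $P$.

Our proof avoids approximating the distribution of any statistic. A likelihood ratio at a fixed parameter has mean one, so it exceeds $e^x$ with probability at most $e^{-x}$. This bound already has the sharp constant. Rounding the maximum likelihood estimate (MLE) to a grid of mesh $n^{-1/2}$ lowers the log likelihood by a bounded amount, and it remains only to count grid points. Crude curvature bounds suffice, because they affect the count and not the coefficient of $x$ in the exponent. The tools are Markov's inequality, concavity and Taylor's formula.

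The ingredients have earlier sources. Rounding at scale $n^{-1/2}$ and summing likelihood ratios over a countable set come from two-part coding; see Rissanen (1978) and Barron and Cover (1991). Our count rests on the idea of the mixed parametrization of an exponential family (Barndorff-Nielsen (1978)). Localization by concavity is standard (Hjort and Pollard (1993)), and we dispose of underfitted models with it as Chen and Chen do. Chardon, Pathak, and Zhivotovskiy (2026) apply Markov's inequality to the maximized likelihood ratio in logistic regression. Their bound needs no design condition, but it costs a factor $(en/d)^d$ in dimension $d$, too much to yield (1.1).

Section 2 gives the conditions and a localization result. Section 3 states the consistency theorems. The proofs are in the Appendix. Sections A.1 and A.2 replace the entire original argument. Section A.3 is needed only to remove the margin in (1.2) completely.

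## 2. The Sparse GLM and Its Likelihood Ratios

Let $y_1,\dots,y_n$ be independent, with densities $\exp\{\theta_i y-b(\theta_i)\}$ relative to a $\sigma$-finite measure. Here $\theta_i=x_i^\tau\beta_0$, and the $x_i\in\mathbb R^P$ are nonrandom. Put $b=\infty$ outside the natural parameter space $\Theta$. Then
$$l_n(\beta)=\sum_{i=1}^n\{y_ix_i^\tau\beta-b(x_i^\tau\beta)\}$$
is concave on $\mathbb R^P$.

A model is a set $s\subset\{1,\dots,P\}$, of size $\nu(s)$. We write $\mathbb R^s$ and $\mathbb Z^s$ for the real and the integer vectors that vanish off $s$, and $e_j$ for the coordinate vectors. A subscript $s$ restricts a vector, gradient or Hessian to the coordinates in $s$. Let $H_s(\beta)=-\nabla_s^2l_n(\beta)$.

The support $s_0$ of $\beta_0$ may vary with $n$, and $K$ is a fixed upper bound for its size. Let
$$A_0=\{s: s_0\subset s,\ \nu(s)\le K\},\qquad A_1=\{s: s_0\not\subset s,\ \nu(s)\le K\},$$
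and $\mathcal T=\{s\cup s_0:\nu(s)\le K\}$. All statements below concern sufficiently large $n$. The conditions of Chen and Chen (2012) are as follows.

- **A1.** $P=O(\exp(n^\kappa))$ with $0<\kappa<1/3$.
- **A2.** $|\beta_{0j}|>n^{-1/4}$ for every $j\in s_0$.
- **A3.** The parameter set of each model $s\in A_0\cup A_1$ has nonempty interior and contains the restriction of $\beta_0$ to $s$.
- **A4.** For constants $c_1,c_2>0$ and all $t\in\mathcal T$, $\;c_1I\le n^{-1}H_t(\beta_0)\le c_2I$.
- **A5.** To each $\epsilon>0$ corresponds a $\delta>0$ such that $(1-\epsilon)H_t(\beta_0)\le H_t(\beta)\le(1+\epsilon)H_t(\beta_0)$ whenever $t\in\mathcal T$, $\beta\in\mathbb R^t$ and $\|\beta-\beta_0\|\le\delta$.
- **A6.** The $x_{ij}$ are uniformly bounded, and $\max_{i,j}\{x_{ij}^2/\sum_h x_{hj}^2b''(\theta_h)\}=O(n^{-1/6}/\log n)$.

**Remark.** (a) Chen and Chen state A4 and A5 for the sets $s\cup s_0$ with $s\in A_1$. If $s_0\neq\emptyset$, this family is $\mathcal T$, since deleting a causal feature from $s$ leaves $s\cup s_0$ unchanged. If $s_0=\emptyset$, we read the conditions on $\mathcal T$, as their proof does.

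(b) Their proof also assumes, through their Lemma 1, that the $\theta_i$ stay in a compact subset of the interior of $\Theta$. We call this the *compactness assumption*. Theorems 1 and 2 below use neither it, nor A3, nor A6.

We work with the rescaled log likelihood ratio
$$L(u)=l_n(\beta_0+n^{-1/2}u)-l_n(\beta_0)=u^\tau Z-D(u),$$
where $Z=n^{-1/2}\sum_i\{y_i-b'(\theta_i)\}x_i$. The function $D$ so defined is nonrandom, with $D(0)=0$ and $\nabla D(0)=0$. The vector $Z$ has mean zero and covariance $\nabla^2D(0)$.

Two facts drive the proof. First, $Ee^{L(u)}\le1$, so for every fixed $u$ and $x$,
$$\Pr\{L(u)\ge x\}\le e^{-x}.\tag{2.1}$$
Second, A4 and A5 with $\epsilon=1/2$ give constants $m,M,\delta>0$ such that
$$mI\le\nabla_t^2D(u)\le MI\qquad(t\in\mathcal T,\ u\in\mathbb R^t,\ \|u\|\le\delta\sqrt n).\tag{2.2}$$

Put $r=\sqrt{\log(nP)}$ and $R=4m^{-1}\sqrt{2K}\,(1+M/2)\,r$. Then $R\to\infty$, and $R=o(n^{1/6})$ by A1.

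**Theorem 1.** *Under A1, A4 and A5, there is an event $\Omega_1$ of probability at least $1-2/n$ on which*
$$L(u)\le-m\rho^2/4$$
*whenever $R\le\rho\le\delta\sqrt n$, $t\in\mathcal T$, $u\in\mathbb R^t$ and $\|u\|\ge\rho$. In particular, on $\Omega_1$ the MLE of every $s\in A_0$ exists and lies within $R/\sqrt n$ of $\beta_0$.*

## 3. The EBIC and Its Consistency

For a constant $\gamma$, or more generally a bounded sequence $\gamma=\gamma_n$, define
$$\mathrm{EBIC}(s)=-2\sup_{\beta\in\mathbb R^s}l_n(\beta)+2\nu(s)\lambda,\qquad \lambda=\tfrac12\log n+\gamma\log P.$$

**Theorem 2.** *Under A1, A2, A4 and A5, for every $\gamma$,*
$$\Pr\Big\{\min_{s\in A_1}\mathrm{EBIC}(s)\le\mathrm{EBIC}(s_0)\Big\}\to0.\tag{3.1}$$
*Moreover,*
$$\Pr\Big\{\min_{s\in A_0,\,s\ne s_0}\mathrm{EBIC}(s)\le\mathrm{EBIC}(s_0)\Big\}\to0\tag{3.2}$$
*if $\gamma$ satisfies (1.2), or if $\gamma\ge1$, or more generally if*
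$$q_n=rPe^{-\lambda}=P^{1-\gamma}\sqrt{\log(nP)/n}\to0.\tag{3.3}$$

If $\gamma\ge1$, then (3.3) follows from A1. To see that (1.2) implies (3.3), put $g=\lambda-\log P$. Under (1.2), $g\ge\eta\log P$, and so $\frac12\log n=g+(1-\gamma)\log P=O(g)$. Thus $r^2=O(g)$ and $q_n=re^{-g}\to0$.

Theorem 2 contains the result of Chen and Chen on the whole range covered by their proof, under fewer conditions. It also covers $\gamma=1$ with exponentially many features, which satisfies (1.1) but not (1.2).

Read literally, (1.1) says only that $\lambda>\log P$. It therefore admits a narrow strip, $0<\lambda-\log P\le\log r+O(1)$, in which (3.3) fails. An example is $\gamma=1/2$ with $P=n-1$. There a union bound over models can fail even with exact chi-square tails. The next result covers this strip under the assumptions of the original proof, so the theorem holds on the literal reading as well.

**Theorem 3.** *Under A1–A6 and the compactness assumption, (3.2) holds whenever $\gamma\ge1-\log n/(2\log P)$.*

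Compactness serves only to bound the third absolute central moment of the response at parameters near the $\theta_i$. It can thus be dropped for normal and logistic regression. The case of equality in Theorem 3 is the penalty $2\log P$ of Foster and George (1994).

## A. Appendix

### A.1. Proof of Theorem 1

Let $\Omega_1$ be the event that $L(\pm re_j)<r^2$ for all $j$ and both signs. By (2.1), it fails with probability at most $2Pe^{-r^2}=2/n$.

On $\Omega_1$, (2.2) gives $r|Z_j|\le r^2+Mr^2/2$ for every $j$. Each $t\in\mathcal T$ has at most $2K$ elements, so $\|Z_t\|\le mR/4$. Hence, for $u\in\mathbb R^t$ with $\|u\|=\rho$,
$$L(u)\le mR\rho/4-m\rho^2/2\le-m\rho^2/4.$$
Since $L$ is concave and $L(0)=0$, the bound persists for $\|u\|\ge\rho$. Taking $\rho=R$ shows that $L$ attains its maximum over $\mathbb R^t$ in the ball $\|u\|<R$. ∎

### A.2. Proof of Theorem 2

Because $\beta_0\in\mathbb R^{s_0}$, the inequality $\mathrm{EBIC}(s)\le\mathrm{EBIC}(s_0)$ implies
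$$\sup_{\beta\in\mathbb R^s}l_n(\beta)-l_n(\beta_0)\ge k\lambda,\qquad k=\nu(s)-\nu(s_0).\tag{A.1}$$

**Proof of (3.1).** Let $s\in A_1$ and $\beta\in\mathbb R^s$. Then $u=\sqrt n(\beta-\beta_0)$ lies in $\mathbb R^{s\cup s_0}$, and $\|u\|>n^{1/4}$ by A2. On $\Omega_1$, Theorem 1 with $\rho=n^{1/4}$ bounds the left side of (A.1) by $-m\sqrt n/4$. Since $|k\lambda|\le K|\lambda|=o(\sqrt n)$, (A.1) fails on $\Omega_1$ for every $s\in A_1$. ∎

**Proof of (3.2).** Fix $T>0$. By Markov's inequality, $\Pr\{\|Z_{s_0}\|>T\}\le KM/T^2$. Suppose that $\Omega_1$ occurs, that $\|Z_{s_0}\|\le T$, and that (A.1) holds for some $s\in A_0$ with $k\ge1$.

*Rounding.* Let $\hat u$ maximize $L$ over $\mathbb R^s$, so that $\|\hat u\|<R$ and $\nabla_sL(\hat u)=0$. Let $u$ be a nearest point of $\mathbb Z^s$. Since $\|u-\hat u\|\le\sqrt K$, Taylor's formula and (2.2) give
$$L(u)\ge k\lambda-MK,\qquad\|Z_s-\nabla_sD(u)\|\le MK.\tag{A.2}$$
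In particular, $u$ belongs to the nonrandom set
$$G_s=\{u\in\mathbb Z^s:\ \|u\|\le2R,\ \|\nabla_{s_0}D(u)\|\le T+MK\}.$$

*Counting.* The $k$ coordinates off $s_0$ can be chosen in at most $(5R)^k$ ways. If $u,u'\in G_s$ agree off $s_0$, then by (2.2),
$$m\|u-u'\|^2\le(u-u')_{s_0}^\tau\{\nabla_{s_0} D(u)-\nabla_{s_0} D(u')\}\le2(T+MK)\|u-u'\|.$$
So $\|u-u'\|$ is bounded, and each choice has a bounded number of completions. Thus $|G_s|\le C_Tr^k$, with $C_T$ independent of $n$ and $s$.

*Summing.* At most $P^k$ models in $A_0$ have $k$ extra features. By (2.1), the probability in (3.2) is at most
$$\frac2n+\frac{KM}{T^2}+\sum_{k=1}^KP^k\,C_Tr^k\,e^{MK-k\lambda}=\frac2n+\frac{KM}{T^2}+C_Te^{MK}\sum_{k=1}^Kq_n^k.$$
Let $n\to\infty$ and then $T\to\infty$. ∎

### A.3. Proof of Theorem 3

We keep the rounding and counting steps and refine the sum. Fix $T$ and $k\ge1$. Consider the pairs $(s,u)$ in which $s\in A_0$ has $k$ extra features and $u\in G_s$. Let $F(s,u)$ be the event (A.2). It suffices to show that the union of these events has probability tending to zero. Implied constants may depend on $T$, but not on $n$, $s$, $u$ or $j$.

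By hypothesis $\lambda\ge\log P$. Also $\frac12\log n=\lambda-\gamma\log P\le(1+|\gamma|)\lambda$, so $\lambda\asymp R^2$. There are $O(P^kR^k)$ pairs, and each event has probability $O(P^{-k})$ by (2.1).

Let $\Gamma=\nabla^2D(0)$, $\langle v,w\rangle=v^\tau\Gamma w$ and $Q(v)=\langle v,v\rangle$. The $x_{ij}$ are bounded, $b'''$ is bounded near the $\theta_i$, and $R^3=o(\sqrt n)$. Taylor's formula therefore gives, uniformly for $\|v\|_1=O(R)$,
$$D(v)=\tfrac12Q(v)+o(1),\qquad\partial_jD(v)=(\Gamma v)_j+o(1).\tag{A.3}$$

Put $\omega=(K+1)\log R$. Call a set $B\subset\{1,\dots,P\}$ *large* if $|B|\ge e^{-\omega}P$, and let $v_B=|B|^{-1}\sum_{j\in B}e_j$. By convexity, $Q(v_B)\le M$. Let $d_j$ be the minimum of $Q(e_j-v_B)$ over large $B$, attained at $B_j$.

Let $\Omega_2$ be the event that $\sum_je^{|Z_j|}\le Pe^\omega$ and that $L(c(e_j-v_{B_j}))\le\lambda+\omega$ for all $j$ and all integers $|c|\le2R$. Since $Ee^{\pm Z_j}=e^{D(\pm e_j)}\le e^{M/2}$, Markov's inequality and (2.1) show that $\Omega_2$ fails with probability $O(Re^{-\omega})\to0$. On $\Omega_2$, Jensen's inequality gives
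$$|v_B^\tau Z|\le2\omega\quad\text{for every large }B.\tag{A.4}$$
Together with (A.3), this gives on $\Omega_2$
$$cZ_j\le\tfrac12c^2d_j+\lambda+O(\omega R)\quad\text{for all }j\text{ and all integers }|c|\le2R.\tag{A.5}$$

Call a vector $w$ *flat* if $|\langle w,v_B\rangle|\le3\omega$ for every large $B$. Flat vectors form a convex set. If $w$ is flat, neither of the sets $\{j:\pm(\Gamma w)_j>3\omega\}$ is large. We divide the pairs into three classes and bound the sum of $\Pr\{F(s,u)\cap\Omega_2\}$ over each.

**Class 1: $u$ is not flat.** Choose a large $B$ and $v=\pm v_B$ with $\langle u,v\rangle>3\omega$. On $F(s,u)\cap\Omega_2$, (A.3) and (A.4) give
$$L(u-v)=L(u)-v^\tau Z+\langle u,v\rangle-\tfrac12Q(v)+o(1)\ge k\lambda+\omega-O(1).$$
By (2.1), this has probability $O(P^{-k}e^{-\omega})$. The class contributes $O(1/R)$.

**Class 2: $u$ is flat, but some $j\in s\setminus s_0$ violates**
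$$u_j^2d_j\le u_j(\Gamma u)_j+9\omega|u_j|.\tag{A.6}$$
Write $u=w+ce_j$ with $c=u_j$. Fix $s\setminus\{j\}$, $w$ and $c$, which can be done in $O(P^{k-1}R^K)$ ways. The index $j$ belongs to $B=\{h:w+ce_h\text{ is flat}\}$. If $B$ is not large, there are fewer than $e^{-\omega}P$ choices of $j$.

If $B$ is large, then $\bar u=w+cv_B$ is flat by convexity. Since $u-\bar u=c(e_j-v_B)$,
$$c^2d_j\le c\langle u-\bar u,\,e_j-v_B\rangle\le c(\Gamma u)_j-c(\Gamma\bar u)_j+6\omega|c|.$$
A violation of (A.6) thus forces $|(\Gamma\bar u)_j|>3\omega$, which leaves fewer than $2e^{-\omega}P$ choices of $j$. The class has $O(P^k/R)$ pairs and contributes $O(1/R)$.

**Class 3: the remaining pairs.** Discard those for which $F(s,u)\cap\Omega_2$ is empty. We show that few are left. Put $\alpha_j=u_j(\Gamma u)_j$, and consider an outcome in $F(s,u)\cap\Omega_2$. By (A.2) and (A.3), $Z_j=(\Gamma u)_j+O(1)$ for $j\in s$. Hence
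$$k\lambda-MK\le L(u)=\tfrac12\sum_{j\in s}\alpha_j+O(R).\tag{A.7}$$

For $j\in s_0$, the definition of $G_s$ gives $(\Gamma u)_j=O(1)$, so $\alpha_j=O(R)$. For $j\in s\setminus s_0$, (A.5) with $c=u_j$ and (A.6) give $\alpha_j\le\frac12\alpha_j+\lambda+O(\omega R)$, that is, $\alpha_j\le2\lambda+O(\omega R)$. By (A.7), each of these $k$ numbers must then equal $2\lambda+O(\omega R)$. Since $|(\Gamma u)_j|\le2MR$ and $\lambda\asymp R^2$, it follows that
$$|u_j|\asymp R,\qquad(\Gamma u)_j=2\lambda/u_j+O(\omega)\qquad(j\in s\setminus s_0).$$

Suppose two such points $u,u'\in G_s$ have the same signs on $s\setminus s_0$. Then $(u_j-u_j')(1/u_j-1/u_j')\le0$ there, and so
$$m\|u-u'\|^2\le\sum_{j\in s}(u_j-u_j')\{(\Gamma u)_j-(\Gamma u')_j\}\le O(\omega)\|u-u'\|.$$
Thus only $O(\omega^K)$ points are left for each $s$.

For these points we sharpen (2.1) by tilting, as in Bahadur and Ranga Rao (1960). We use the Berry–Esseen theorem (Feller (1971, Sec. XVI.5)): if independent variables have total variance $V$, and their third absolute central moments sum to $W$, then the distribution function of their standardized sum is uniformly within $6W/V^{3/2}$ of the standard normal one.

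Let $E_u$ denote expectation under the parameter $\beta_0+n^{-1/2}u$. Under this parameter, $L(u)$ is a sum of independent variables with $V\ge m\|u\|^2\asymp R^2$ and $W=O(R^3/\sqrt n)$. It therefore falls in any given unit interval with probability $O(1/R)$. Consequently
$$\Pr\{L(u)\ge x\}=E_u\big[e^{-L(u)}1\{L(u)\ge x\}\big]\le O(1/R)\sum_{h=0}^\infty e^{-x-h}=O(e^{-x}/R).$$
Taking $x=k\lambda-MK$ shows that the class contributes $O(\omega^K/R)$.

All three contributions tend to zero. Letting $T\to\infty$ as in Section A.2 gives (3.2). ∎
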